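\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}

\title{A Short Proof of the Optimal Rate for Pure $\eps$-Differentially Private Stochastic Convex Optimization with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowy (2026) showed that stochastic convex optimization with a bounded $k$-th gradient moment can be solved under pure $\eps$-differential privacy, in polynomial time with high probability, at a rate that is optimal up to a logarithmic factor. We give a short, self-contained proof of this theorem. We replace the loss by its Lipschitz extension once, at the population level, and then run phased output perturbation on the original domain. One stability inequality yields both privacy and high-probability accuracy. The recursion over shrinking domains, the inexact projections and the aggregation step of the original proof are not needed. The argument also improves the factor $d\log(1/\delta)$ in the rate to $d+\log(1/\delta)$, which answers a question of Lowy.
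\end{abstract}

\section{Introduction}

In \emph{stochastic convex optimization} (SCO), a learner sees independent samples $Z=(z_1,\dots,z_n)$ from an unknown distribution $P$ and tries to minimize
\[
F(w):=\E_{z\sim P}[f(w,z)]
\]
over a compact convex set $\WW\subset\R^d$ of diameter $D$. Each $f(\cdot,z)$ is convex, and an output $\hat w$ is judged by its \emph{excess risk} $F(\hat w)-F^*$, where $F^*:=\min_\WW F$. When the samples belong to individuals, one also asks for \emph{differential privacy} (DP) \cite{DMNS06}. This paper concerns pure $\eps$-DP.

The classical theory of private convex optimization bounds all gradients by a single constant \cite{BST14,FKT20,ALD21}. The \emph{heavy-tailed} model \cite{WXDX20,KLZ22,ALT24,LR25} asks only for moments. In the form studied here, for some $k\ge2$,
\begin{equation}\label{eq:moments}
\E[A(z)^2]\le G_2^2,\qquad \E[A(z)^k]\le G_k^k,
\qquad\text{where}\quad A(z):=\sup_{w\in\WW}\|\nabla f(w,z)\|.
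\end{equation}
The worst-case parameter $L:=\sup_z A(z)$ may be infinite.

\paragraph{The known pure-DP result.}
Lowy \cite[Theorem~3.1]{Low26a} gave an $\eps$-DP algorithm whose excess risk, with probability at least $1-\delta$, is
\begin{equation}\label{eq:known}
O\left(G_kD\Bigl(\frac{d\log(1/\delta)}{n\eps}\Bigr)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}{n}}\right).
\end{equation}
Its runtime is polynomial with high probability, and with probability one if $L$ is polynomially bounded. The algorithm nests three loops around a convex solver. The outer loop runs over phases of regularized empirical risk minimization (ERM), and the middle loop over repetitions that are then aggregated. The inner loop repeatedly shrinks the domain and rebuilds a Lipschitz extension of the loss on it. To our knowledge, no other proof of the theorem has appeared.

\begin{center}
\fbox{\parbox{0.75\linewidth}{\textbf{Question 1.} Can these guarantees be proved with a single loop of private releases over a fixed domain?}}
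\end{center}

\paragraph{Contribution 1: A short proof of the full theorem.}
We prove all of these guarantees for Algorithm~\ref{alg:main}, which solves one regularized ERM problem and adds one noise vector in each of $\lfloor\log_2n\rfloor$ phases. The proof uses no lemma of \cite{Low26a} and no earlier theorem on private optimization. Table~\ref{tab:compare} compares the two arguments.

\medskip
The next question is the first one left open in \cite[Section~5]{Low26a}.

\begin{center}
\fbox{\parbox{0.75\linewidth}{\textbf{Question 2.} Does \eqref{eq:known} hold with the sum $d+\log(1/\delta)$ in place of the product $d\log(1/\delta)$?}}
\end{center}

\paragraph{Contribution 2: Additive dependence on dimension and confidence.}
It does. The product comes from dividing the data among repetitions, and our algorithm has no repetitions.

\begin{table}[ht]
\centering\small
\caption{What each proof requires.}\label{tab:compare}
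\begin{tabular}{lll}
\toprule
 & Lowy \cite{Low26a} & This paper\\
\midrule
Lipschitz extension & rebuilt in each recursive round & one, fixed in advance\\
Privacy budget & divided geometrically among rounds & one release per sample\\
Projections & inexact, onto $\WW$ intersected with balls & onto $\WW$ only\\
High probability & repetition and aggregation & one martingale bound\\
From ERM to SCO & theorem imported from \cite{ALT24} & one telescoping sum\\
Factor in the private term & $d\log(1/\delta)$ & $d+\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Challenges and Techniques}

The Lipschitz extension and its joint convex reformulation are taken from \cite{Low26a}, and the phases from \cite{FKT20,ALT24}. The simplification comes from the way they are combined. Appendix~\ref{app:related} gives full attributions.

\paragraph{Challenge 1: The extension is biased.}
In \cite{Low26a} the extension enters inside each ERM problem, so one must show that it barely moves the minimizer. With regularization $\lambda$, an error $B$ in function values gives a distance of order $\sqrt{B/\lambda}$, whereas the outer reduction needs a distance proportional to $1/\lambda$. The recursion over domains exists to close this gap. We instead substitute the extension before the first phase and treat it as the loss from then on. Its bias is paid once, in function value, and minimizers of the original and extended losses are never compared.

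\paragraph{Challenge 2: The extended loss has a large Lipschitz constant.}
The extension is $C$-Lipschitz for a threshold $C$ that can be much larger than $G_2$, so a sampling error of $C/\sqrt n$ would be too large. However, the extension changes nothing when $A(z)\le C$. A sample therefore has influence proportional to $\min\{A(z),C\}$ on the ERM solution. The bound $C$ on this quantity gives privacy. The bound $G_2^2$ on its second moment gives Bernstein-type concentration, which makes repetition unnecessary.

\paragraph{Challenge 3: The solver must be accurate on every dataset.}
Pure DP requires a sensitivity bound that never fails, although the solver does not know the values $A(z_i)$. Because our domain is always $\WW$, projections are exact, and a standard subgradient method with a stopping rule is enough.

\subsection{Preliminaries}

Norms are Euclidean, $\Pi_K$ is projection onto $K$, and $\lesssim$ hides absolute constants. Runtime is counted in real arithmetic, with exact sampling of the noise.

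\begin{assumption}\label{ass:main}
\begin{enumerate}
\item Each $f(\cdot,z)$ is convex on $\WW$. Its value and a subgradient $\nabla f(w,z)$ can be computed in polynomial time at any $w\in\WW$.
\item $\WW$ is compact and convex with diameter $D>0$, and $\Pi_\WW$ can be computed in polynomial time.
\item The bounds \eqref{eq:moments} hold for public $k\ge2$ and $0<G_2\le G_k$.
\end{enumerate}
\end{assumption}

This is the model of \cite{Low26a}, with two conventions made explicit. First, parameters may be tuned to $G_2$ as well as $G_k$, as the base regularization is in the reduction \cite[Theorem~2.1]{Low26a}; see also \cite{ALT24,Low26b}. Second, $A(z)$ is finite for each individual $z$. By \eqref{eq:moments} this excludes only a null set, and it is what makes the solver halt, both here and in \cite[Proposition~2.8]{Low26a}.

By the subgradient inequality, $f(\cdot,z)$ is $A(z)$-Lipschitz on $\WW$. We also use the following standard fact. If $\Psi$ is $\lambda$-strongly convex and $p$ minimizes it over $\WW$, then
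\begin{equation}\label{eq:growth}
\Psi(w)-\Psi(p)\ge\frac\lambda2\|w-p\|^2\qquad\text{for all }w\in\WW.
\end{equation}

\begin{definition}[Pure differential privacy \cite{DMNS06}]
An algorithm $\mathcal A$ is \emph{$\eps$-DP} if $\Pr(\mathcal A(Z)\in O)\le e^\eps\Pr(\mathcal A(Z')\in O)$ whenever $O$ is measurable and the datasets $Z,Z'$ differ in one sample.
\end{definition}

\section{Algorithmic Building Blocks}\label{sec:blocks}

Fix a threshold $C>0$. The statements of this section are proved in Appendix~\ref{app:blocks}.

\subsection{Lipschitz Extension of the Population Loss}

For $w\in\WW$, define
\[
f_C(w,z):=\min_{y\in\WW}\bigl[f(y,z)+C\|w-y\|\bigr],\qquad
F_C(w):=\E[f_C(w,z)],\qquad a(z):=\min\{A(z),C\}.
\]

\begin{lemma}[Extension]\label{lem:ext}
Each $f_C(\cdot,z)$ is convex and $a(z)$-Lipschitz, and $F_C$ is $G_2$-Lipschitz. For $q\in\{2,k\}$,
\[
F_C\le F\le F_C+\frac{DG_q^q}{C^{q-1}}\qquad\text{on }\WW.
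\]
\end{lemma}

So it suffices to minimize $F_C$.

\subsection{Stability and Concentration of Regularized ERM}

Fix a center $v\in\WW$ and $\lambda>0$. For a block of samples $S=(z_1,\dots,z_m)$, put
\[
\Psi_S(w):=\frac1m\sum_{i=1}^m f_C(w,z_i)+\frac\lambda2\|w-v\|^2,\qquad
\Psi(w):=F_C(w)+\frac\lambda2\|w-v\|^2.
\]
Let $\hat p(S)$ and $p$ be the minimizers of $\Psi_S$ and $\Psi$ over $\WW$.

\begin{lemma}[Stability]\label{lem:stab}
If $S'$ is obtained from $S$ by replacing $z_i$ with $z_i'$, then
\[
\|\hat p(S)-\hat p(S')\|\le\frac{a(z_i)+a(z_i')}{\lambda m}.
\]
\end{lemma}

Since $a\le C$, this is a worst-case sensitivity bound. Since $\E[a(z)^2]\le G_2^2$, it also controls the sampling error.

\begin{proposition}[Concentration]\label{prop:conc}
Let $S\sim P^m$ and $u\ge1$. With probability at least $1-e^{-u}$,
\[
\lambda\|\hat p(S)-p\|\le 6G_2\sqrt{\frac um}+\frac{2Cu}{m}.
\]
\end{proposition}

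\subsection{Efficient Optimization of the Extended Loss}

Following \cite{Low26a}, we avoid evaluating $f_C$ by minimizing the convex function
\[
\Phi(x):=\frac1m\sum_{i=1}^m\bigl[f(y_i,z_i)+C\|w-y_i\|\bigr]+\frac\lambda2\|w-v\|^2,
\qquad x=(w,y_1,\dots,y_m)\in K:=\WW^{m+1}.
\]
Its minimum over $y_1,\dots,y_m$ is $\Psi_S(w)$. Projection onto $K$ consists of $m+1$ projections onto $\WW$. Let $e_i$ be the unit vector in the direction $w-y_i$, or $0$ if $w=y_i$. A subgradient of $\Phi$ at $x$ is
\begin{equation}\label{eq:subgrad}
g(x):=\Bigl(\frac Cm\sum_{i=1}^m e_i+\lambda(w-v),\ \frac{\nabla f(y_1,z_1)-Ce_1}{m},\dots,\frac{\nabla f(y_m,z_m)-Ce_m}{m}\Bigr).
\end{equation}

\begin{algo}[$\mathrm{Solve}(S,v,\lambda)$]\label{alg:solve}
Set $\alpha:=C^2/(2\lambda m^2)$ and $x_1:=(v,\dots,v)$.
\begin{enumerate}
\item For $j=1,2,\dots$, compute $g_j:=g(x_j)$. Stop if $g_j=0$. Otherwise set
\[
x_{j+1}:=\Pi_K\Bigl(x_j-\frac{\alpha\,g_j}{\|g_j\|^2}\Bigr),
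\qquad\text{and stop if}\quad\sum_{r\le j}\frac{\alpha^2}{\|g_r\|^2}>(m+1)D^2.
\]
\item Return the $w$-component of an iterate with the smallest value of $\Phi$.
\end{enumerate}
\end{algo}

\begin{proposition}[Solver]\label{prop:solve}
For every block $S$, Algorithm~\ref{alg:solve} returns a point within distance $C/(\lambda m)$ of $\hat p(S)$. The number of iterations is at most
\[
1+8m^5\Bigl(\frac{\lambda D}{C}\Bigr)^2\Bigl(2+\frac{\lambda D}{C}+\frac{\max_iA(z_i)}{C}\Bigr)^2.
\]
\end{proposition}

\section{Optimal Pure-DP Heavy-Tailed SCO}\label{sec:main}

Write $\ell:=\log(1/\delta)$, and set
\begin{equation}\label{eq:params}
\Delta:=G_k\Bigl(\frac{d+\ell}{n\eps}\Bigr)^{1-1/k}+G_2\sqrt{\frac\ell n},\qquad
M:=\max\Bigl\{\frac{d+\ell}{\eps},\,\ell\Bigr\},\qquad
C:=\frac{n\Delta}{M}.
\end{equation}
The target excess risk is $D\Delta$. The second entry of the maximum matters only when $\eps>1$.

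\begin{algo}[Phased output perturbation of the extended loss]\label{alg:main}
Let $T:=\lfloor\log_2n\rfloor$ and fix $w_0\in\WW$. Take consecutive disjoint blocks $S_1,\dots,S_T$ of $Z$, of sizes $n_t:=\lfloor n/2^t\rfloor$.
\begin{enumerate}
\item For $t=1,\dots,T$, put $\lambda_t:=8^t\Delta/D$ and $s_t:=4C/(\lambda_tn_t\eps)$. Draw $b_t\in\R^d$ independently with density proportional to $e^{-\|b\|/s_t}$, and set
\[
w_t:=\Pi_\WW\bigl(\mathrm{Solve}(S_t,w_{t-1},\lambda_t)+b_t\bigr).
\]
\item Return $\hat w:=w_T$.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\eps>0$ and $\delta,\rho\in(0,1/5)$. Algorithm~\ref{alg:main} is $\eps$-DP, and with probability at least $1-\delta$,
\[
F(\hat w)-F^*\lesssim G_kD\Bigl(\frac{d+\log(1/\delta)}{n\eps}\Bigr)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}{n}}.
\]
With probability at least $1-\rho$, its runtime is at most a polynomial in $n$, $d$, $1/\eps$, $\log(1/\delta)$ and $1/\rho$. If $L=\sup_zA(z)$ is finite, then on every dataset its runtime is at most a polynomial in $n$, $d$, $\eps$, $1/\eps$, $\log(1/\delta)$ and $L/G_k$.
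\end{theorem}

Since $d+\ell\le2d\ell$, the risk bound implies \eqref{eq:known}, and the hidden constant does not depend on $k$. The last sentence is the guarantee for polynomially bounded $L$. Here $L$ is measured against the scale of the loss, as it is in the iteration count of \cite{Low26a}. Thus Algorithm~\ref{alg:main} has every guarantee of \cite[Theorem~3.1]{Low26a}. For $\eps\le1$ and $G_2=G_k$, the smaller of our bound and the trivial bound $G_2D$ matches the lower bound \cite[Theorem~4.1]{Low26a} up to a constant.

\paragraph{Proof overview.}
Each sample enters at most one release, so privacy follows from Lemma~\ref{lem:stab}. Let $p_t$ be the minimizer of the regularized population loss in phase $t$. Propositions~\ref{prop:conc} and~\ref{prop:solve} put $w_t$ within $O(3^{-t}D)$ of $p_t$. Passing from $p_{t-1}$ to $p_t$ then raises $F_C$ by $O((8/9)^tD\Delta)$ at most, and these increments are summable. Lemma~\ref{lem:ext} transfers the result to $F$. Appendix~\ref{app:main} gives the details.

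\section{Conclusion}

Once the Lipschitz extension is applied at the population level, pure-DP heavy-tailed SCO needs only ordinary phased output perturbation and a variance-sensitive use of stability. This proves Lowy's theorem with the sharper factor $d+\log(1/\delta)$. We have not addressed the second question of \cite{Low26a}, which asks for deterministic polynomial time for arbitrary losses when $L=\infty$. We have also made no attempt to optimize the constants or the degree of the runtime.

\appendix

\section{Additional Discussion of Related Work}\label{app:related}

\paragraph{Lipschitz extensions.}
The extension is classical \cite{HUL93}. Its use for this problem, the pointwise bias estimate in Lemma~\ref{lem:ext}, the joint objective $\Phi$, and the idea of a solver that certifies its own accuracy all come from \cite{Low26a}. Modifying the loss once at the population level has a precedent in \cite[Section~4]{ALT24}. There each sample comes with a known Lipschitz bound, and samples whose bound is too large are replaced by a dummy. The extension lets us do the analogous thing when $A(z)$ is unknown.

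\paragraph{Output perturbation and localization.}
The noise distribution is the standard one for output perturbation \cite{CMS11}. Algorithm~\ref{alg:main} has the structure of the phased ERM method of \cite{FKT20}. A pure-DP version for uniformly Lipschitz losses appears in \cite{ALD21}, with a high-probability bound that contains $d\log(1/\delta)$ and further powers of $\log n$. Telescoping along minimizers of regularized \emph{population} losses is the idea of \cite{ALT24}, where confidence is then boosted by aggregation. That framework is also used in the later work \cite{Low26b} on user-level approximate DP.

\paragraph{Stability, concentration and the solver.}
Lemma~\ref{lem:stab} and the expectation step of Proposition~\ref{prop:conc} are the arguments of \cite{BE02,SSSS10}, with each sample keeping its own Lipschitz constant. The deviation step combines Yurinskii's martingale decomposition of a norm \cite{Yur76} with a Freedman-type estimate \cite{Fre75}. The step size and stopping rule of Algorithm~\ref{alg:solve} are a known variant of Polyak's method \cite{Pol69,BDG18}.

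\paragraph{Summary of positioning.}
None of these tools is new. What we add is the observation that the extension can be applied once, outside the localization, and that the distance to the population minimizer then concentrates well enough to dispense with aggregation.

\section{Deferred Proofs for Section~\ref{sec:blocks}}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The function $f_C(\cdot,z)$ is convex as a partial minimum of a jointly convex function, and $C$-Lipschitz as a minimum of $C$-Lipschitz functions. Taking $y=w$ gives $f_C\le f$. Since $f(\cdot,z)$ is $A(z)$-Lipschitz,
\[
f(w,z)-f_C(w,z)=\max_{y\in\WW}\bigl[f(w,z)-f(y,z)-C\|w-y\|\bigr]\le D\max\{A(z)-C,0\}\le\frac{DA(z)^q}{C^{q-1}}.
\]
The middle bound shows that $f_C(\cdot,z)=f(\cdot,z)$ when $A(z)\le C$. Hence $f_C(\cdot,z)$ is $a(z)$-Lipschitz in all cases. Now take expectations, using \eqref{eq:moments} and $\E[a(z)]\le G_2$.
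\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $\hat p=\hat p(S)$ and $\hat p'=\hat p(S')$. The difference $\Psi_S-\Psi_{S'}=(f_C(\cdot,z_i)-f_C(\cdot,z_i'))/m$ is Lipschitz with constant $(a(z_i)+a(z_i'))/m$. Adding \eqref{eq:growth} for $\Psi_S$ and for $\Psi_{S'}$ gives
\[
\lambda\|\hat p-\hat p'\|^2\le(\Psi_S-\Psi_{S'})(\hat p')-(\Psi_S-\Psi_{S'})(\hat p)\le\frac{a(z_i)+a(z_i')}{m}\,\|\hat p-\hat p'\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Put $Y(S):=\lambda m\|\hat p(S)-p\|$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$.

\smallskip\noindent\textbf{Step 1: The mean.}
We have $\E\Psi_S(\hat p(S))\le\E\Psi_S(p)=\Psi(p)$. Also, $\hat p(S^i)$ has the same law as $\hat p(S)$ and is independent of $z_i$. So \eqref{eq:growth} and Lemma~\ref{lem:stab} give
\begin{align*}
\frac\lambda2\,\E\|\hat p(S)-p\|^2
&\le\E\bigl[\Psi(\hat p(S))-\Psi_S(\hat p(S))\bigr]
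=\frac1m\sum_{i=1}^m\E\bigl[f_C(\hat p(S^i),z_i)-f_C(\hat p(S),z_i)\bigr]\\
&\le\frac{\E\bigl[a(z_1)\bigl(a(z_1)+a(z_1')\bigr)\bigr]}{\lambda m}\le\frac{2G_2^2}{\lambda m}.
\end{align*}
Therefore $\E Y\le2G_2\sqrt m$.

\smallskip\noindent\textbf{Step 2: The deviation.}
The martingale differences $X_i:=\E[Y(S)-Y(S^i)\mid z_1,\dots,z_i]$ sum to $Y-\E Y$. By Lemma~\ref{lem:stab}, $|X_i|\le a(z_i)+\E[a(z)]$. Thus $|X_i|\le2C$ and $\E[X_i^2\mid z_1,\dots,z_{i-1}]\le4G_2^2$. Choose
\[
\theta:=\bigl(2C+2G_2\sqrt{m/u}\bigr)^{-1},
\]
so that $|\theta X_i|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E[e^{\theta X_i}\mid z_1,\dots,z_{i-1}]\le e^{4\theta^2G_2^2}$, and hence $\E e^{\theta(Y-\E Y)}\le e^{4m\theta^2G_2^2}$. By Markov's inequality, with probability at least $1-e^{-u}$,
\[
Y\le\E Y+4m\theta G_2^2+\frac u\theta\le2G_2\sqrt m+4G_2\sqrt{mu}+2Cu.
\]
Divide by $m$ and use $u\ge1$.
\end{proof}

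\begin{proof}[Proof of Proposition~\ref{prop:solve}]
By \eqref{eq:subgrad}, $\|g_j\|\le\Lambda:=2C+\lambda D+\max_iA(z_i)$. So the algorithm stops at some iteration $J\le1+(m+1)D^2\Lambda^2/\alpha^2$. Substituting $\alpha$ and using $m+1\le2m$ gives the stated count.

Let $x^*$ minimize $\Phi$ over $K$. We claim that $\Phi(x_j)\le\Phi(x^*)+\alpha$ for some $j\le J$. If $g_J=0$, then $x_J$ is a minimizer. Otherwise, suppose the claim fails. Then $\langle g_j,x_j-x^*\rangle>\alpha$ for all $j\le J$, and since projection is nonexpansive,
\[
\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\frac{2\alpha\langle g_j,x_j-x^*\rangle}{\|g_j\|^2}+\frac{\alpha^2}{\|g_j\|^2}
\le\|x_j-x^*\|^2-\frac{\alpha^2}{\|g_j\|^2}.
\]
Summing gives $\sum_{j\le J}\alpha^2/\|g_j\|^2\le\|x_1-x^*\|^2\le(m+1)D^2$, which contradicts the stopping rule.

Since $\Psi_S(w)=\min_{y_1,\dots,y_m}\Phi(w,y_1,\dots,y_m)$, the returned point $w$ satisfies $\Psi_S(w)\le\Psi_S(\hat p(S))+\alpha$. By \eqref{eq:growth}, $\|w-\hat p(S)\|\le\sqrt{2\alpha/\lambda}=C/(\lambda m)$.
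\end{proof}

\section{Deferred Proof for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy.}
Fix $w_{t-1}$ and change one sample of $S_t$. By Lemma~\ref{lem:stab} and Proposition~\ref{prop:solve}, the output of $\mathrm{Solve}$ moves by at most $4C/(\lambda_tn_t)=\eps s_t$. After $b_t$ is added, the density therefore changes by a factor of at most $e^\eps$ at every point. For a fixed dataset, $w_0,\dots,w_T$ is a Markov chain. The blocks are disjoint, so changing one sample alters at most one of its transitions. Hence the whole sequence is $\eps$-DP.

\smallskip\noindent\textbf{Accuracy of each phase.}
Let $p_0$ minimize $F_C$ over $\WW$. For $t\ge1$, let $p_t$ minimize $F_C(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$ over $\WW$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:track}
\|w_t-p_t\|\le90\cdot3^{-t}D\qquad\text{for }t=0,\dots,T.
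\end{equation}
The case $t=0$ is trivial. Fix $t\ge1$, put $u:=2t\ell\ge1$, and condition on $w_{t-1}$, which is independent of $S_t$ and $b_t$. Rescaling the density of $b_t$ shows that $\E e^{\|b_t\|/(2s_t)}=2^d$. So $\|b_t\|\le2s_t(d+u)$ with probability at least $1-e^{-u}$. Combine this with Propositions~\ref{prop:conc} and~\ref{prop:solve} and the nonexpansiveness of $\Pi_\WW$. With probability at least $1-2e^{-u}$,
\[
\lambda_t\|w_t-p_t\|\le6G_2\sqrt{\frac u{n_t}}+\frac{3Cu}{n_t}+\frac{8C(d+u)}{n_t\eps}
\le4t2^t\left(6G_2\sqrt{\frac\ell n}+\frac{3C\ell}{n}+\frac{8C(d+\ell)}{n\eps}\right)\le68\,t2^t\Delta.
\]
The second inequality uses $n_t\ge n/2^{t+1}$. The third holds because, by \eqref{eq:params}, each of $G_2\sqrt{\ell/n}$, $C\ell/n$ and $C(d+\ell)/(n\eps)$ is at most $\Delta$. Dividing by $\lambda_t$ gives $\|w_t-p_t\|\le68\,t4^{-t}D\le90\cdot3^{-t}D$. The failure probabilities sum to at most $\sum_{t\ge1}2\delta^{2t}\le\delta$, which proves \eqref{eq:track}.

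\smallskip\noindent\textbf{Excess risk.}
Using $p_{t-1}$ as a competitor in the definition of $p_t$ gives
\[
F_C(p_t)-F_C(p_{t-1})\le\frac{\lambda_t}2\|p_{t-1}-w_{t-1}\|^2.
\]
Sum over $t$ and recall that $F_C$ is $G_2$-Lipschitz. On the event \eqref{eq:track},
\[
F_C(w_T)-F_C(p_0)\le G_2\|w_T-p_T\|+\sum_{t=1}^T\frac{\lambda_t}2\|p_{t-1}-w_{t-1}\|^2
\lesssim3^{-T}G_2D+D\Delta\sum_{t\ge1}\Bigl(\frac89\Bigr)^t\lesssim D\Delta,
\]
because $3^{-T}G_2\le2G_2/n\le2\Delta$.

It remains to pay for the extension. Take $q=k$ if $M=(d+\ell)/\eps$, and $q=2$ otherwise. In both cases $G_q(M/n)^{1-1/q}\le\Delta$. Therefore $C=n\Delta/M\ge G_q(n/M)^{1/q}$, and so
\[
\frac{G_q^q}{C^{q-1}}\le G_q(M/n)^{1-1/q}\le\Delta.
\]
Lemma~\ref{lem:ext} now gives $F(w_T)-F^*\le F_C(w_T)-F_C(p_0)+D\Delta\lesssim D\Delta$.

\smallskip\noindent\textbf{Runtime.}
The vector $b_t$ can be drawn as a uniform direction times a sum of $d$ independent exponentials of mean $s_t$. One solver iteration takes $O(n)$ evaluations of $f$, $\nabla f$ and $\Pi_\WW$, and $O(nd)$ arithmetic operations. Moreover, $\lambda_tD/C=8^tM/n\le n^2M$. By Proposition~\ref{prop:solve}, the runtime is thus at most a polynomial in $n$, $d$, $M$ and $A_{\max}/C$, where $A_{\max}:=\max_{i\le n}A(z_i)$. Here $M\le(d+\ell)(1+1/\eps)$, so only the last ratio needs a bound.

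By Markov's inequality and a union bound, $A_{\max}\le G_2\sqrt{n/\rho}$ with probability at least $1-\rho$. Since $C\ge G_2\sqrt n/M$, on that event $A_{\max}/C\le M/\sqrt\rho$. This proves the first runtime claim.

Finally, $\Delta\ge G_k\min\{1,1/(n\eps)\}$, so $C\ge G_k/((1+\eps)M)$. If $L<\infty$, then $A_{\max}/C\le(1+\eps)ML/G_k$ on every dataset. This proves the second runtime claim.
\end{proof}

\end{document}
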